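\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\FE}{\mathrm{FE}}
\newcommand{\dd}{\,\mathrm{d}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Sharp boundaries for the uniform filtering of $p$-values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Among $m$ independent $p$-values, a small fraction $\varepsilon$ comes from
  alternatives. The fixed-length filter of Jiang and Morgenthaler lets each
  point of a regular grid delete the nearest remaining $p$-value, so that a
  fraction $\xi$ survives. For Cauchy statistics with
  $\varepsilon=m^{-\gamma}$, shift $m^r$ and fixed $\xi$, they gave
  $r>1-\gamma/2$ as a sufficient condition for almost all alternatives to
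  survive. We show that for $0<\gamma<1$ the exact condition is $r>\gamma/2$.
  This is one case of a necessary and sufficient condition that covers
  alternative densities with a bounded number of monotone pieces and allows
  $\xi$ to vanish at any rate. For Student statistics we also find the limiting
  fraction of deleted alternatives. A second boundary appears when $\xi$ is
  small: in the Cauchy case with $\xi=\varepsilon$ the filter needs
  $r>\max(\gamma/2,2\gamma-1)$. A modified filter needs only $r>\gamma/2$,
  which no rule keeping the same number of $p$-values can improve. The analysis
  starts from an exact max--min formula for the surviving $p$-values.
\end{abstract}

\textbf{keywords}: filtering of $p$-values, sparse mixture, heavy-tailed
distribution, phase transition, greedy matching, local FDR.

\section{Introduction}

When many hypotheses are tested with long-tailed statistics, the smallest
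$p$-values need not be the most informative. A basic example is the shift model
\begin{equation}\label{shift}
X_i\overset{\text{i.i.d.}}{\sim}(1-\varepsilon)F_0(x)+\varepsilon F_0(x-\mu),
\qquad P_i=\bar F_0(X_i),\qquad i=1,\ldots,m,
\end{equation}
where $\mu>0$ and $\bar F_0=1-F_0$. If $F_0$ is the Cauchy law and $\mu$ is
large, the alternative $p$-values gather near $1/(\pi\mu)$, and about
$m/(\pi\mu)$ null $p$-values lie to their left.

We work in the general two group model. The pairs $(H_i,P_i)$ are i.i.d., and
$H_i$ is Bernoulli with parameter $0<\varepsilon\le1/4$. The $p$-value $P_i$ is
uniform if $H_i=0$, and has distribution $F$ with density $f$ if $H_i=1$. We
write $P^*$ for a variable with distribution $F$, and
$\tilde F(t)=(1-\varepsilon)t+\varepsilon F(t)$. The posterior probability of an
alternative, which is one minus the local FDR of \citet{efron}, is
$$
q(t)=\frac{\varepsilon f(t)}{1-\varepsilon+\varepsilon f(t)} .
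$$
It satisfies
\begin{equation}\label{qint}
q\dd\tilde F=\varepsilon\dd F,\qquad
\int_0^1q(t)\dd t=\frac{\varepsilon}{1-\varepsilon}\,\E\{1-q(P^*)\}.
\end{equation}

\citet{jm} proposed to expose the alternatives by deleting $p$-values along a
regular grid; see also \citet{thesis} on testing with heavy tails. For
$0<\xi<1$ put
$$
n=\lceil(1-\xi)m\rceil,\qquad k=m-n=\lfloor\xi m\rfloor,\qquad a=m\varepsilon ,
$$
and divide $(0,1]$ into bins $I_j=((j-1)/n,j/n]$ with centers $c_j$. For
$j=1,\ldots,n$ in turn, the \emph{fixed-length filter} deletes the remaining
$p$-value nearest to $c_j$. We call the $k$ values left at the end the
\emph{survivors}. The simpler \emph{random filter} deletes one $p$-value at
random from every non-empty bin. Let $\FE$ be the number of deleted
alternatives. In limits $m\to\infty$, all of $\varepsilon$, $\xi$, $\mu$ and $f$
may depend on $m$, and we say that a filter \emph{preserves the alternatives} if
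$\E(\FE)/a\to0$.

The asymptotic filtering theorems of \citet[Theorems 1 and 2]{jm} concern the
Cauchy model with $\varepsilon=m^{-\gamma}$, $\mu=m^r$ and fixed $\xi$. They
state that $r>1-\gamma/2$ suffices, for the random filter when $\gamma>0$ and
for the fixed-length filter when $1/2<\gamma<1$. We know of no later improvement.
In the same model, \citet{acy} studied the global test of $\varepsilon=0$, which
does not ask which hypotheses are false.

The aim of this article is to determine exactly when the filters work. With
fixed $\xi$, both preserve the Cauchy alternatives if and only if
$$
\gamma<1\quad\text{and}\quad r>\gamma/2 .
$$
For fixed $\xi$, however, almost all survivors are still nulls. To isolate the
alternatives one must let $\xi$ tend to zero with $\varepsilon$. A grid point may
then delete a $p$-value many bins away, and the bins can no longer be treated
separately. Proposition~\ref{formula} overcomes this by solving the recursion
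that defines the filter. It leads to finite-sample bounds
(Theorem~\ref{finite}), to our main result, a necessary and sufficient condition
for general $f$ and $\xi$ (Theorem~\ref{main}), and to the limit of $\E(\FE)/a$
for Student statistics (Theorem~\ref{limit}). Section~\ref{test} compares the
filter with the best possible rule and gives a modification that reaches the
optimal exponent.

\section{False deletions in uniform filtering}

\subsection{The survivors of the fixed-length filter}

For $t\ge0$, let $N(t)$, $S(t)$, $D(t)$ and $G(t)$ be the numbers of $p$-values,
survivors, deleted $p$-values and centers in $[0,t]$. The same letters denote
the corresponding measures, as in $N(s,t]=N(t)-N(s)$, and $|J|$ is the length of
a set $J$. With probability one no two $p$-values are equally far from a center,
and we assume this throughout.

\begin{prop}[Max--min formula]\label{formula}
Let $\ell(s)=\min_{u\ge s}\{N(u)-G((s+u)/2)\}$. Then $S(s)\ge\ell(s)$ for all
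$s\in[0,1]$, with equality if $s$ is a survivor. Consequently
$$
S(t)=\max_{0\le s\le t}\ \min_{u\ge s}
\Big\{N(u)-G\Big(\frac{s+u}{2}\Big)\Big\}_+,\qquad 0\le t\le1 .
$$
\end{prop}

\begin{proof}
If no center to the right of $s$ deletes a $p$-value in $[0,s]$, then
$S(s)\ge N(s)-G(s)\ge\ell(s)$. Otherwise let $c_j$ be the last center that does
so, and put $u=2c_j-s$. The $p$-values in $(s,u]$ are nearer to $c_j$ than the
one it deletes, so they were deleted earlier. After step $j$ at least $N(u)-j$
values remain in $[0,u]$. They all lie in $[0,s]$ and survive by the choice of
$j$. Since $j=G((s+u)/2)$, we again have $S(s)\ge\ell(s)$.

Now let $s$ be a survivor and $u\ge s$. As $s$ is available at every step, a
center $c_j\le(s+u)/2$ deletes a value not exceeding $\max(s,2c_j-s)\le u$.
Hence $G((s+u)/2)\le D(u)$, and $N(u)-G((s+u)/2)\ge S(u)\ge S(s)$. This proves
equality. The formula follows because $S$ is non-decreasing and $S(t)$ is either
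zero or the value of $S$ at the last survivor in $[0,t]$.
\end{proof}

We use the formula through the process $W(t)=N(t)-nt$, which has $W(0)=0$ and
$W(1)=k$. Its increments are
\begin{equation}\label{incr}
W(t)-W(s)=(k-a)(t-s)+aF(s,t]+(N-m\tilde F)(s,t].
\end{equation}
Define the non-negative variables
\begin{gather*}
Q^-(t)=\sup_{0\le s\le t}\{W(s)-W(t)\},\qquad
Q^+(t)=\sup_{t\le u\le1}\{W(t)-W(u)\},\\
R(t)=\sup_{t\le u\le1}\{n(u-t)/2-N(t,u]\}.
\end{gather*}
We have $|G(t)-nt|\le1/2$ on $[0,1]$, and the terms with $u>1$ in the definition
of $\ell$ are at least $k$. Proposition~\ref{formula} therefore gives
\begin{equation}\label{sand}
S(t)\ge k\wedge\{W(t)-R(t)-\tfrac12\}\ \text{ for all }t,\qquad
S(x)\le W(x)+\tfrac12\ \text{ for every survivor }x.
\end{equation}
Since $D(t)-nt=W(t)-S(t)$, it follows that
\begin{equation}\label{disc}
-Q^-(t)-\tfrac12\le D(t)-nt\le\max\{W(t)-k,R(t)\}+\tfrac12\le Q^+(t)+\tfrac12 .
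\end{equation}
Moreover, if $x>s$ is a survivor, then $S(s)<k$, and \eqref{sand} yields
\begin{equation}\label{local}
1\le S(s,x]\le W(x)-W(s)+R(s)+1 .
\end{equation}

It remains to bound the fluctuations. For an interval $J$, let $\omega(J)$ be
the supremum of $|(N-m\tilde F)(J')|$ over its subintervals $J'$. When $k>a$ put
$$
\Gamma=\frac{m-a}{k-a}\ge1 ,
$$
which equals $(1-\varepsilon)/(\xi-\varepsilon)$ if $\xi m$ is an integer. The
next proof uses standard martingales of the empirical process; the first is a
time reversal of the one in \citet{reeve}.

\begin{prop}[Fluctuations]\label{fluct}
Let $t\in[0,1]$, $y\ge0$, and let $J\subset[0,1]$ be an interval.
\begin{enumerate}
\item[(i)] $\P(R(t)>y)\le(4/9)^y$. In particular $\E R(t)\le2$, and
$\sup_{t\in J}R(t)=O_P(\log(2+n|J|))$.
\item[(ii)] If $k>a$, then $\P(Q^\pm(t)>y)\le e^{-2y/\Gamma}$.
\item[(iii)] $\E\,\omega(J)\le8\{m\tilde F(J)\}^{1/2}\le8(m|J|+a)^{1/2}$.
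\end{enumerate}
\end{prop}

\begin{proof}
Let $U(x)$ count how many of $m$ independent uniform variables $U_i$ lie in
$[0,x]$. For $0<\rho<1$,
$$
\Lambda(x)=\prod_{i=1}^m\Big\{\rho^2+(1-\rho^2)\frac{\mathbf 1\{U_i>x\}}{1-x}\Big\}
=\rho^{2U(x)}\Big(\frac{1-\rho^2x}{1-x}\Big)^{m-U(x)},\qquad0\le x<1,
$$
is a positive martingale with mean one. The inequality
$\log(b/c)\ge2(b-c)/(b+c)$ for $b\ge c>0$, together with $1+\rho^2\ge2\rho$,
gives
$$
(1-\rho x)\log\frac{1-\rho^2x}{1-x}\ge(1-\rho^2)x\ge2\rho x\log(1/\rho).
$$
Thus $U(x)\le\rho mx-y$ implies $\Lambda(x)\ge\rho^{-2y}$. By the maximal
inequality,
\begin{equation}\label{cross}
\P\Big(\sup_{0\le x<1}\{\rho mx-U(x)\}>y\Big)\le\rho^{2y}.
\end{equation}
The number of null $p$-values within distance $h$ on a given side of $t$ is
distributed, as a process in $h$ up to the end of $[0,1]$, like
$U((1-\varepsilon)h)$. Ignoring the alternatives can only increase $R$ and
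$Q^\pm$. The tail bound in (i) is therefore \eqref{cross} with
$\rho=n/\{2(m-a)\}\le2/3$, and (ii) is \eqref{cross} with
$\rho=n/(m-a)=1-1/\Gamma$. For the supremum in (i), note that
$R(t)\le R(t')+1/2$ if $t\le t'\le t+1/n$, and take a union bound over at most
$n|J|+1$ points $t'$.

For (iii), apply Doob's $L^2$ inequality to the martingale $(U(x)-mx)/(1-x)$. It
gives $\E\sup_{x\le p}|U(x)-mx|\le2\sqrt{2mp}$ for $p\le1/2$. Split $J$ into two
intervals of mass $p=\tilde F(J)/2$. By the quantile transformation, each
contributes at most $4\sqrt{2mp}$ to $\E\,\omega(J)$.
\end{proof}

\subsection{Finite-sample bounds}

Let $w_j=aF(I_j)$ be the expected number of alternatives in the $j$-th bin, let
$$
\Psi=\sum_{j=1}^n\min(1,w_j),
$$
and write $V(q)$ for the total variation of $q$ on $(0,1)$.

\begin{theorem}[Expected number of false deletions]\label{finite}
Let $f$ be any density.
\begin{enumerate}
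\item[(i)] If $n\ge2$, both filters satisfy $\E(\FE)\ge\frac12\,4^{-m/n}\,\Psi$.
\item[(ii)] The random filter satisfies $\E(\FE)\le\Psi$.
\item[(iii)] If $k>a$, the fixed-length filter satisfies
$\E(\FE)\le(1+2\Gamma)\Psi$ and
$$
\Big|\E(\FE)-n\int_0^1q(t)\dd t\Big|\le\Gamma\,V(q).
$$
\end{enumerate}
\end{theorem}

\begin{proof}
Under either filter, every non-empty bin loses a $p$-value. For the fixed-length
filter this is because, if $I_j$ is untouched before step $j$, the value nearest
to $c_j$ lies in $I_j$. So an alternative is deleted from every bin that contains
an alternative and no null. With $p_0=(1-\varepsilon)/n$, this event has
probability
$$
(1-p_0)^m-(1-p_0-w_j/m)^m\ge(1-p_0)^m\{1-(1-w_j/m)^m\}\ge4^{-m/n}(1-e^{-w_j}),
$$
which proves (i). The expected number of alternatives deleted from $I_j$ is at
most $w_j$, and at most the expected number of all deletions from $I_j$. This
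proves (ii).

For the fixed-length filter put $\Delta(t)=\E D(t)-nt$. By \eqref{disc} and
Proposition~\ref{fluct}(ii),
\begin{equation}\label{Delta}
|\Delta(t)|\le\Gamma/2+1/2\le\Gamma\qquad\text{if }k>a .
\end{equation}
Hence $\E D(I_j)\le1+2\Gamma$, which gives the first bound in (iii). The filter
sees only the $p$-values, so conditioning on them shows that
\begin{equation}\label{post}
\E(\FE)=\int_0^1q\dd\E D=n\int_0^1q(t)\dd t+\int_0^1q\dd\Delta .
\end{equation}
The function $\Delta$ is absolutely continuous, because $\E D\le m\tilde F$ as
measures, and it vanishes at $0$ and $1$. Integration by parts and \eqref{Delta}
finish the proof.
\end{proof}

\begin{remark}
Let $\xi$ be fixed and $\varepsilon\to0$. With no assumption on $f$, either
filter preserves the alternatives if and only if $\Psi=o(a)$. Equivalently, some
collection of $o(m\varepsilon)$ bins must carry a mass $1-o(1)$ of $F$.
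\end{remark}

The approximation $n\int q$ was derived heuristically by \citet{jm} and used in
their Table~1. In the Cauchy model $V(q)\le2$, and the substitution
$t=\bar F_0(x)$ gives
$$
\int_0^1q(t)\dd t=\frac1\pi\int_{-\infty}^{\infty}
\frac{\varepsilon\dd x}{1+\varepsilon(1-\varepsilon)\mu^2+\{x-(1-\varepsilon)\mu\}^2}.
$$
For $k>a$ we conclude that
\begin{equation}\label{cauchy}
\Big|\E(\FE)-\frac{n\varepsilon}{\sqrt{1+\varepsilon(1-\varepsilon)\mu^2}}\Big|
\le2\Gamma .
\end{equation}
For fixed $\xi$ and $\varepsilon\to0$ the error stays bounded, whatever the shift.
The computation behind the exponent $1-\gamma/2$ counts the contribution of each
bin once for every alternative, and so carries an extra factor $m\varepsilon$.

\subsection{Large $m$ and small $\xi$}

We now drop the requirement that $\xi$ be fixed or exceed $\varepsilon$.

\begin{theorem}[Sharp asymptotic filtering]\label{main}
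Suppose that $\limsup\xi<1$, and that $(0,1)$ can be divided into at most $K$
intervals on each of which $f$ is monotone, where $K$ does not depend on $m$. The
fixed-length filter preserves the alternatives if and only if the following three
conditions hold:
\begin{enumerate}
\item[(C1)] $m\varepsilon\to\infty$, and $\varepsilon f(P^*)\to\infty$ in
probability;
\item[(C2)] $\liminf\xi/\varepsilon\ge1$;
\item[(C3)] $m\varepsilon\,(\xi+\varepsilon/P^*)\to\infty$ in probability.
\end{enumerate}
The random filter preserves the alternatives if and only if (C1) holds.
\end{theorem}

Condition (C1) says that the alternatives locally outnumber the nulls, and (C2)
that there is room for them among the survivors. Condition (C3) comes from the
sweep. By the time the deletions reach a point $t$, random shortages of nulls
have put them ahead of the grid by roughly $\min(1/\xi,\sqrt{mt})$ bins. A
cluster at $t$ loses that many members while the grid catches up, so it has to
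be much larger.

\begin{proof}
\emph{Step 1: (C1) is equivalent to $\Psi=o(a)$.} The functions $q$ and
$\psi=\min(1,af/n)$ have total variation at most $2K$. Both $\min(1,w_j)$ and
$n\int_{I_j}\psi$ lie between the infimum and the supremum of $\psi$ on $I_j$.
Summing over $j$ gives
\begin{equation}\label{Psi}
\Big|\Psi-a\,\E\min\Big\{1,\frac{n/m}{\varepsilon f(P^*)}\Big\}\Big|\le2K .
\end{equation}
Also $\Psi\ge\min(1,a)$, so $\Psi=o(a)$ forces $a\to\infty$. As $n/m$ is bounded
away from zero, the equivalence follows. By Theorem~\ref{finite}, this settles the
random filter and shows that (C1) is necessary for the fixed-length filter.
Condition (C2) is necessary because $\E(\FE)\ge a-k$.

\emph{Step 2: sufficiency.} Assume (C1)--(C3). Then $(a-k)_+=o(a)$, and
$n\int q=o(a)$ by \eqref{qint}. It is enough to consider subsequences along which
$a\xi$ and $a^2/m$ converge in $[0,\infty]$. If $a\xi\to\infty$ and $a^2/m$ is
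bounded, then $\xi/\varepsilon\to\infty$ and $\Gamma=O(1/\xi)=o(a)$, so
Theorem~\ref{finite}(iii) applies.

In the other cases $mP^*/a^2\to0$ in probability. This is trivial if
$a^2/m\to\infty$, and follows from (C3) if $a\xi$ is bounded. So there are
$t_m\le1$ with $mt_m=o(a^2)$ and $F(t_m)\to1$. For $t\le t_m$, equation
\eqref{incr} bounds both $Q^-(t)$ and $W(t)-k$ by $(a-k)_++\omega([0,t_m])$.
From \eqref{disc} and Proposition~\ref{fluct},
$$
\sup_{t\le t_m}|\Delta(t)|\le(a-k)_++8\sqrt{mt_m+a}+3=o(a).
$$
Split $\int q\dd\E D$ in \eqref{post} at $t_m$. Integrating by parts on
$[0,t_m]$ and using $\E D\le m\tilde F$ on $(t_m,1]$, we obtain
$$
\E(\FE)\le n\int_0^1q(t)\dd t+(2K+1)\sup_{t\le t_m}|\Delta(t)|+a\{1-F(t_m)\}=o(a).
$$

\emph{Step 3: necessity of (C3).} Suppose that (C1) holds and (C3) fails. Then
there are constants $L,\eta>0$ such that, along a subsequence,
$$
a\xi\le L,\qquad\P(P^*\ge2h)\ge\eta,\qquad\text{where }h=\frac{a^2}{2Lm}.
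$$
In particular $h\le1/2$. The set $\{t\ge2h:\varepsilon f(t)\ge1\}$ has length at
most $\varepsilon$ and consists of at most $K$ intervals. By (C1), its $F$-mass
is eventually at least $\eta/2$. Hence there is an interval $J=(s,t]$ with
$s\ge2h$, $|J|\le\varepsilon$ and $F(J)\ge\eta/(2K)$.

The count $N(s-h,s]$ is binomial with success probability between $3h/4$ and
$3/4$. Its mean is at most $nh+kh+a\le nh+2a$, and its variance is at least
$3a^2/(32L)$. By the central limit theorem, the event $W(s)-W(s-h)\le-4a$ has a
probability bounded away from zero. With probability tending to one we also have
$N(J)\le3a$ and $R(s-h)<a$, and $J$ contains at least $a\eta/(4K)$ alternatives.
When all of this occurs,
$$
W(x)-W(s-h)+R(s-h)<0\qquad\text{for every }x\in J,
$$
and by \eqref{local} there is no survivor in $J$. Thus $\E(\FE)/a$ is bounded away
from zero along the subsequence.
\end{proof}

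\begin{remark}\label{gauss}
If $f$ is decreasing, then $tf(t)\le1$ and (C1) implies (C3). In the Gaussian
shift model $\log f(P^*)\sim N(\mu^2/2,\mu^2)$. The fixed-length filter
therefore preserves the alternatives exactly when $m\varepsilon\to\infty$,
$\liminf\xi/\varepsilon\ge1$ and $\mu-\sqrt{2\log(1/\varepsilon)}\to\infty$. The
last condition is the sharp multiple testing boundary of \citet{acr}.
\end{remark}

\subsection{Boundaries and limits for long-tailed distributions}

Let $F_0$ in \eqref{shift} be Student's law with a fixed number $\nu>0$ of
degrees of freedom and density $f_0$. The Cauchy case is $\nu=1$. Then
\begin{equation}\label{ratio}
f(\bar F_0(x))=\frac{f_0(x-\mu)}{f_0(x)}
=\Big\{\frac{\nu+x^2}{\nu+(x-\mu)^2}\Big\}^{(\nu+1)/2}.
\end{equation}

\begin{corollary}[Student statistics]\label{student}
If $\limsup\xi<1$, the fixed-length filter preserves the alternatives if and only
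if
$$
m\varepsilon\to\infty,\qquad\varepsilon\mu^{\nu+1}\to\infty,\qquad
\liminf\xi/\varepsilon\ge1,\qquad m\varepsilon(\xi+\varepsilon\mu^\nu)\to\infty .
$$
For the random filter the first two conditions are necessary and sufficient. In
particular, let $\varepsilon=m^{-\gamma}$, $\mu=m^r$ and $\xi=m^{-\beta}$, where
$\gamma>0$ and a fixed $\xi$ counts as $\beta=0$. The fixed-length filter
preserves the alternatives if and only if $\beta\le\gamma<1$ and
$$
r>\begin{cases}
\dfrac{\gamma}{\nu+1}&\text{if }\beta<1-\gamma,\\[2ex]
\max\Big(\dfrac{\gamma}{\nu+1},\dfrac{2\gamma-1}{\nu}\Big)&\text{if }\beta\ge1-\gamma .
\end{cases}
$$
\end{corollary}

\begin{proof}
The ratio \eqref{ratio} has two critical points, so $K=3$. Write
$P^*=\bar F_0(\mu+Z)$ with $Z\sim F_0$. Both $(1+\mu)^\nu P^*$ and
$(1+\mu)^{-\nu-1}f(P^*)$ are bounded away from zero and infinity in probability.
Now apply Theorem~\ref{main}.
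\end{proof}

The restriction $\gamma<1$, which is absent from Theorem~1 of \citet{jm}, is thus
needed there as well.

\begin{remark}[Direction of the sweep]
Running the filter from right to left amounts to replacing $P^*$ by $1-P^*$ in
(C3). In the Gaussian and Student models, (C1) implies $P^*\to0$ in probability.
Given (C1) and (C2), the reversed filter therefore works if and only if
$m\varepsilon\xi\to\infty$. The direction is unimportant for fixed $\xi$. But for
$\xi=\varepsilon=m^{-\gamma}$ with $\gamma\ge1/2$, the reversed filter fails for
every choice of the shift.
\end{remark}

We next compute the loss, including on and below the boundaries. Put
$\lambda=\varepsilon/f_0(\mu)$, $\vartheta=\bar F_0(\mu)$, $T=m\vartheta$ and
$y_v=\bar F_0^{-1}(v)$. With a standard Brownian motion $B$, define for $0<v<1$
\begin{align*}
g_\lambda(v)&=\frac{\lambda f_0(y_v)}{1+\lambda f_0(y_v)},\\
\Pi_m(v)&=\P\big(av+\xi u+B_u>0\text{ for all }u\le T,\ \ av+\xi T+B_T<k\big).
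\end{align*}

\begin{theorem}[Limiting fraction of false deletions]\label{limit}
In the Student shift model let $\varepsilon\to0$ and $m\varepsilon\to\infty$. For
arbitrary sequences $\mu>0$ and $\xi\in(0,1)$, the fixed-length filter satisfies
$$
\frac{\E(\FE)}{m\varepsilon}
=(1-\xi)\Big\{1-\int_0^1g_\lambda(v)\,\Pi_m(v)\dd v\Big\}+o(1).
$$
\end{theorem}

The proof needs the state of the filter just before the cluster, which is the
subject of the next proposition.

\begin{prop}\label{state}
Suppose that $\varepsilon\to0$, $\xi\to0$ and $a\to\infty$. Let $s=s_m\to0$ with
$F(s)\to0$, and assume that $ms/a^2\to\tau$, $a\xi\to\delta$ and $k/a\to\kappa$ in
$[0,\infty]$. For $0<v<1$ with $v\ne\kappa$, the probability of
$\mathcal E_v=\{S(s)<W(s)+av<k\}$ converges to
$$
\Pi(v)=\begin{cases}
\mathbf 1\{v<\kappa\}&\text{if }\tau=0\text{ or }\delta=\infty,\\
1-e^{-2\delta v}&\text{if }\tau=\infty\text{ and }\delta<\infty,\\
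\P\big(\min_{u\le\tau}(v+\delta u+B_u)>0,\ v+\delta\tau+B_\tau<\kappa\big)&\text{otherwise.}
\end{cases}
$$
\end{prop}

\begin{proof}
By \eqref{sand}, and because $S(s)<k$ on $\mathcal E_v$,
\begin{align}
\mathcal E_v&\supset\{Q^-(s)+\tfrac12<av,\ \ W(s)+av<k\},\label{inner}\\
\mathcal E_v&\subset\{av+W(s)-W(t)+R(t)+\tfrac12>0\text{ for all }t\le s,\ \
W(s)+av<k\}.\label{outer}
\end{align}
From \eqref{incr}, $W(s)=o(k+a)+O_P(\sqrt{ms+a})$. If $\tau=0$, then
$(k-W(s))/a\to\kappa$ in probability and $Q^-(s)\le as+\omega([0,s])=o_P(a)$,
which proves the claim.

From now on let $\tau>0$. Since $s\to0$, we have $a=o(\sqrt m)$. If $\delta>0$,
then $m/a=O(k)$ and hence $\sqrt m=o(k)$. It follows that $\kappa=\infty$,
$\P(W(s)+av<k)\to1$ and $a/\Gamma\to\delta$. Proposition~\ref{fluct}(ii) and
\eqref{inner} give
\begin{equation}\label{liminf}
\liminf\P(\mathcal E_v)\ge1-e^{-2\delta v}.
\end{equation}
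This settles the case $\delta=\infty$. The bound is trivially true for $\delta=0$.

For $\delta<\infty$ consider $Y_m(u)=\{W(s)-W((s-a^2u/m)_+)\}/a$. We use the limit
theorem for the tail empirical process \citep[Chapter 5]{dhf}: if $b\to\infty$ and
$b/m\to0$, then $\{U(bu/m)-bu\}/\sqrt b$ converges weakly to $B_u$, uniformly on
bounded intervals. Apply it to the null $p$-values to the left of $s$, with
$b=(1-\varepsilon)a^2$. There are $o_P(a)$ alternatives in $[0,s]$, and
$(k-a)a/m\to\delta$. Thus $Y_m(u)$ converges in the same sense to
$\delta(u\wedge\tau)+B_{u\wedge\tau}$. Over the corresponding range of $t$,
Proposition~\ref{fluct}(i) gives $\sup R(t)=O_P(\log a)=o_P(a)$.

If $\tau<\infty$, the probabilities of the right-hand sides of \eqref{inner} and
\eqref{outer} both converge to $\Pi(v)$, because the minimum and the endpoint of
the limit process have continuous laws. If $\tau=\infty$, then \eqref{outer} gives
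$\limsup\P(\mathcal E_v)\le\P(\min_{u\le L}(v+\delta u+B_u)\ge0)$ for every $L$.
This tends to $1-e^{-2\delta v}$ as $L\to\infty$, matching \eqref{liminf}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{limit}]
By passing to subsequences, assume that $\xi\to\xi_0$, $\lambda\to\lambda_0$,
$T/a^2\to\tau$, $a\xi\to\delta$ and $k/a\to\kappa$ in $[0,\infty]$. Write
$g=g_{\lambda_0}$, with $g_\infty=1$. The $v$-quantile of $F$ is
$t_v=\bar F_0(\mu+y_v)$, and
$$
\varepsilon f(t_v)=\lambda f_0(y_v)\,\frac{f_0(\mu)}{f_0(\mu+y_v)} .
$$
For fixed $v$ the last ratio is bounded. If $\lambda_0>0$, then
$f_0(\mu)=O(\varepsilon)$, so $\mu\to\infty$, $\vartheta\to0$, and the ratio tends
to one. In all cases $q(t_v)\to g(v)$.

If $\xi_0>0$, then $\Gamma$ is bounded. Theorem~\ref{finite}(iii) and
\eqref{qint} give $\E(\FE)/a\to(1-\xi_0)(1-\int g)$. This is the assertion,
because either $g=0$, or $T=o(m)$ and $\Pi_m(v)\to1$. We may thus assume
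$\xi\to0$.

\emph{Step 1: survivors inside the cluster.} Let $\lambda_0>0$. We claim that
\begin{equation}\label{cluster}
\frac1a\,\E S(t_v,t_{v'}]\longrightarrow\int_v^{v'}\Pi(x)\dd x,\qquad0<v<v'<1 .
\end{equation}
For fixed $v$ we have $|t_v-\vartheta|=O(f_0(\mu))=O(\varepsilon)$, while
$(k+a)\varepsilon=o(a)$ and $m\varepsilon=o(a^2)$. We can therefore let $v_m\to0$
so slowly that $J=(t_{v_m},t_{1-v_m}]$ satisfies $(k+a)|J|=o(a)$ and
$m|J|=o(a^2)$. As $\vartheta\in J$, the point $s=t_{v_m}$ meets the assumptions of
Proposition~\ref{state}. By \eqref{incr} and Proposition~\ref{fluct}(iii),
$$
W(x)=W(s)+aF(x)+o_P(a)\qquad\text{uniformly in }x\in J .
$$
Apply the lower bound of \eqref{sand} at $t_v$, and the upper bound at the last
survivor in $(s,t_v]$ if there is one. Together with $S(s)\le S(t_v)\le k$ this
gives
$$
S(t_v)=\max\big[S(s),\ k\wedge\{W(s)+av\}\big]+o_P(a).
$$
Consequently $S(t_v,t_{v'}]/a=\int_v^{v'}\mathbf 1(\mathcal E_x)\dd x+o_P(1)$. The
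left side is uniformly integrable, since $N(t_v,t_{v'}]$ is binomial with mean
$O(a)$. Proposition~\ref{state} now yields \eqref{cluster}.

We also have $\Pi_m(v)\to\Pi(v)$ for $v\ne\kappa$. By Brownian scaling, $\Pi_m(v)$
is the probability that
$$
\min_{u\le T/a^2}(v+a\xi u+B_u)>0\quad\text{and}\quad v+\xi T/a+B_{T/a^2}<k/a .
$$
If $0<\tau<\infty$ and $\delta<\infty$, convergence follows by continuity. The
probability of the first event tends to one if $\tau=0$ or $\delta=\infty$, and to
$1-e^{-2\delta v}$ if $\tau=\infty$. Since $\xi T=o(k+a)$, the probability of the
second tends to $\mathbf 1\{v<\kappa\}$ if $\tau=0$. It tends to one if $\tau>0$
and $\delta>0$, because then $a+\sqrt m=o(k)$. This covers all cases.

\emph{Step 2: integration over the level sets of $q$.} Let $\lambda_0$ be
arbitrary and $E_z=\{t:q(t)>z\}$. By \eqref{qint} and \eqref{post},
$$
a-\E(\FE)=\int_0^1q\dd\E S=\int_0^1\E S(E_z)\dd z .
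$$
The set $E_z$ is a union of at most three intervals. Markov's inequality gives
$\tilde F(E_z)\le\varepsilon/z$ and $|E_z|\le2\varepsilon/z$. Let $E\subset E_z$
be any union of at most three intervals. Apply \eqref{local} to the last survivor
in each, and use \eqref{incr} and Proposition~\ref{fluct}. This shows that
\begin{equation}\label{level}
\frac{\E S(E)}{a}\le F(E)+e_m(z),\qquad
e_m(z)=\frac{k|E_z|+24\sqrt{a/z}+9}{a}.
\end{equation}
Since $\xi\to0$ and $\int_0^1|E_z|\dd z=\int q\le2\varepsilon$, we have $e_m\to0$
both pointwise and in $L^1(0,1)$.

Fix $z\in(0,1)$. The set $\{g=z\}$ has at most two points, so
$F(E_z)\to|\{g>z\}|$. If $\{g>z\}$ is empty, \eqref{level} gives
$\E S(E_z)/a\to0$. Otherwise $\lambda_0>0$ and $\{g>z\}$ is an interval
$(v_1,v_2)$. Once $\varepsilon<z$, the set $E_z$ has the form $\{f>c\}$ with $c>1$,
and is an interval by \eqref{ratio}. For $v_1<v<v'<v_2$ it eventually contains
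$(t_v,t_{v'}]$. Use \eqref{cluster} on this part and \eqref{level} on the two
remaining intervals, and then let $v\downarrow v_1$ and $v'\uparrow v_2$. In both
cases
$$
\frac1a\,\E S(E_z)\longrightarrow\int_{\{g>z\}}\Pi(v)\dd v .
$$
The left side is at most $1+e_m(z)$, so we may integrate over $z$. We obtain
$1-\E(\FE)/a\to\int g\,\Pi$, which is also the limit of $\int g_\lambda\Pi_m$.
\end{proof}

As an example take Cauchy statistics with $\xi=\varepsilon=m^{-\gamma}$ and
$2/3<\gamma<1$. For $\gamma/2<r<2\gamma-1$ we have $g=1$, $\tau=\infty$ and
$\delta=0$. The cluster then consists almost entirely of alternatives, and yet
$\E(\FE)/a\to1$. On the line $r=2\gamma-1$ we have $\tau=1/\pi$ and $\kappa=1$, and
the limit lies strictly between zero and one.

\section{A multiple test that rejects the survivors}\label{test}

Suppose that a rule keeps exactly $k$ of the $p$-values and that we reject the
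corresponding hypotheses. The expected number of false rejections is
$k-a+\E(\FE)$. If $k\sim a$, preserving the alternatives therefore means that the
FDR tends to zero and that only $o(a)$ hypotheses are misclassified on average.
Even with $\varepsilon$ and $f$ known, the expected number of misclassifications
is at least the Bayes risk
$$
m\int_0^1\min\{1-\varepsilon,\varepsilon f(t)\}\dd t
=a\,\E\min\Big\{1,\frac{1-\varepsilon}{\varepsilon f(P^*)}\Big\}.
$$
So every rule with $k\sim a$ needs $\varepsilon f(P^*)\to\infty$ in probability.
For Student statistics with $\xi=\varepsilon=m^{-\gamma}$, $\gamma<1$ and
$\mu=m^r$, this means $r>\gamma/(\nu+1)$. By Corollary~\ref{student}, the
fixed-length filter reaches this boundary exactly when
$\gamma\le(\nu+1)/(\nu+2)$.

The gap for sparser alternatives closes if no center may delete outside its own
bin. Define the \emph{repeated random filter} as follows. It passes through the
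bins again and again, deletes one remaining $p$-value at random from each
non-empty bin that it visits, and stops after $n$ deletions. It also leaves
exactly $k$ values.

\begin{theorem}[Repeated filtering]\label{repeat}
For $\xi\le1/2$ and any density $f$, the repeated random filter satisfies
$$
\E(\FE)\le(\log_2m+3)\,\Psi+(a-k)_++\sqrt a+21 .
$$
In the Student model with $\varepsilon=m^{-\gamma}$, $0<\gamma<1$, and $\mu=m^r$,
it preserves the alternatives whenever $r>\gamma/(\nu+1)$ and
$\varepsilon\le\xi\le1/2$.
\end{theorem}

\begin{proof}
Let $L=\lceil\log_2m\rceil$. The expected number of alternatives deleted in the
first $L$ passes is at most $\sum_j\min(L,w_j)\le L\Psi$. If the filter has not
stopped by then, it makes $\sum_j(N(I_j)-L)_+-k$ further deletions. Call a bin
heavy if $w_j\ge1$ and light otherwise, and let $m_1$ be the total number of
alternatives. The number of further deletions is at most
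$$
(m_1-k)_++\#\{\text{nulls in heavy bins}\}+\sum_{j\text{ light}}(N(I_j)-L)_+ .
$$
The first term has mean at most $(a-k)_++\sqrt a$. There are at most $\Psi$ heavy
bins and $m/n\le2$, so the second has mean at most $2\Psi$. For a light bin,
$N(I_j)$ is binomial with mean at most $3$, and
$\E(N(I_j)-L)_+\le\E\,2^{N(I_j)-L}\le e^3/m$. The third term thus has mean at most
$e^3<21$, and the bound follows.

In the Student model choose $\eta>0$ with $(\nu+1)(r-\eta)>\gamma$, and write
$P^*=\bar F_0(\mu+Z)$. By \eqref{ratio}, $|Z|\le m^\eta$ implies
$\varepsilon f(P^*)\ge c\,m^{(\nu+1)(r-\eta)-\gamma}$ for a constant $c>0$ and
large $m$. Also $\P(|Z|>m^\eta)=O(m^{-\nu\eta})$. By \eqref{Psi}, $\Psi/a$ is
bounded by a negative power of $m$, so $\Psi\log m=o(a)$. Finally
$(a-k)_+\le1$.
\end{proof}

Table~\ref{summary} collects the results for the Cauchy case.

\begin{table}[ht]
\caption{\label{summary} Conditions for preserving the alternatives in the Cauchy
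model with $\varepsilon=m^{-\gamma}$, $0<\gamma<1$, and $\mu=m^r$.}
\centering
\begin{tabular}{l|l|l|l}
rule&$\xi$&condition&status\\ \hline
random or fixed-length filter&fixed&$r>\gamma/2$&necessary and sufficient\\
fixed-length filter&$\varepsilon$&$r>\max(\gamma/2,2\gamma-1)$&necessary and sufficient\\
fixed-length filter, reversed&$\varepsilon$&$r>\gamma/2$ and $\gamma<1/2$&necessary and sufficient\\
repeated random filter&$\varepsilon$&$r>\gamma/2$&necessary and sufficient\\
any rule keeping $k$ values&$\varepsilon$&$r>\gamma/2$&necessary
\end{tabular}
\end{table}

\section{Discussion}

\subsection{Detection boundaries and scan procedures}

For power-law tails of index $\nu$ and $1/2<\gamma<1$, \citet[Propositions 7 and
8]{acy} found two boundaries for the global test. In our parametrization, scan
tests detect the mixture for $r>(2\gamma-1)/(\nu+1)$. Tests based on the number of
$p$-values below a threshold, such as the higher criticism of \citet{dj}, have the
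larger boundary $(2\gamma-1)/\nu$. The latter is also the second boundary in
Corollary~\ref{student}. In both problems the $m\varepsilon$ alternatives must
outweigh the fluctuation $\sqrt{m\vartheta}$ of the null count to their left.

Rejection regions away from the origin have also been studied by \citet{chi},
\citet{cya} and \citet{zhao}. These authors choose the region through an
estimated FDR, and their results do not concern grid filters.

\subsection{Queues and matchings}

The fixed-length filter is a greedy matching of a lattice to a random sample.
When each lattice point may search only to its right, such a matching is a queue
\citep[Section 9]{kly}, and its backlog is a reflected random walk as in
\citet{lindley}. The variable $Q^-$ comes from that picture.
Proposition~\ref{formula} handles the search in both directions, which is the
source of the midpoint $(s+u)/2$. Greedy matching on the line with an excess of
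supply is analyzed by \citet{als} and \citet{bfp}. They treat randomly placed
requests and bound the matching distance, whereas the filter requires the
positions of the unmatched points.

\subsection*{Conclusions}

With a fixed fraction of survivors, uniform filtering succeeds as soon as the
alternatives are numerous and locally outnumber the nulls. For Cauchy statistics
the required shift is smaller, by a factor of order $m\varepsilon$, than the
earlier sufficient condition suggested. With few survivors the fixed-length filter
needs the additional condition (C3), and the repeated random filter avoids it at
the price of a logarithmic factor. All the probabilistic results assume independent
$p$-values with exactly uniform nulls. Rejecting the survivors directly also
requires $\xi\sim\varepsilon$, and we have not studied a data-dependent choice
of~$\xi$.

\begin{thebibliography}{99}

\bibitem[Abraham et~al.(2021)]{acr}
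Abraham, K., Castillo, I. and Roquain, E. (2021).
Sharp multiple testing boundary for sparse sequences. arXiv:2109.13601.

\bibitem[Akbarpour et~al.(2021)]{als}
Akbarpour, M., Alimohammadi, Y., Li, S. and Saberi, A. (2021).
The value of excess supply in spatial matching markets. arXiv:2104.03219.

\bibitem[Arias-Castro and Ying(2018)]{acy}
Arias-Castro, E. and Ying, A. (2018).
Detection of sparse mixtures: higher criticism and scan statistic.
arXiv:1802.08715.

\bibitem[Balkanski et~al.(2022)]{bfp}
Balkanski, E., Faenza, Y. and P\'erivier, N. (2022).
The power of greedy for online minimum cost matching on the line.
arXiv:2210.03166.

\bibitem[Chen et~al.(2018)]{cya}
Chen, S., Ying, A. and Arias-Castro, E. (2018).
A scan procedure for multiple testing. arXiv:1808.00631.

\bibitem[Chi(2007)]{chi}
Chi, Z. (2007).
On the performance of FDR control: constraints and a partial solution.
\emph{Ann. Statist.} 35, 1409--1431.

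\bibitem[de~Haan and Ferreira(2006)]{dhf}
de Haan, L. and Ferreira, A. (2006).
\emph{Extreme Value Theory: An Introduction}. Springer, New York.

\bibitem[Donoho and Jin(2004)]{dj}
Donoho, D. and Jin, J. (2004).
Higher criticism for detecting sparse heterogeneous mixtures.
\emph{Ann. Statist.} 32, 962--994.

\bibitem[Efron et~al.(2001)]{efron}
Efron, B., Tibshirani, R., Storey, J.~D. and Tusher, V. (2001).
Empirical Bayes analysis of a microarray experiment.
\emph{J. Amer. Statist. Assoc.} 96, 1151--1160.

\bibitem[Jiang(2021)]{thesis}
Jiang, Z. (2021).
\emph{Multiple testing with test statistics following heavy-tailed distributions}.
Thesis no.~8102, EPFL.

\bibitem[Jiang and Morgenthaler(2024)]{jm}
Jiang, Z. and Morgenthaler, S. (2024).
Multiple testing using uniform filtering of ordered $p$-values. arXiv:2402.03192.

\bibitem[Klatt et~al.(2018)]{kly}
Klatt, M.~A., Last, G. and Yogeshwaran, D. (2018).
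Hyperuniform and rigid stable matchings. arXiv:1810.00265.

\bibitem[Lindley(1952)]{lindley}
Lindley, D.~V. (1952).
The theory of queues with a single server.
\emph{Proc. Cambridge Philos. Soc.} 48, 277--289.

\bibitem[Reeve(2024)]{reeve}
Reeve, H.~W.~J. (2024).
A short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality.
arXiv:2403.16651.

\bibitem[Zhao(2019)]{zhao}
Zhao, Z. (2019).
Where to find needles in a haystack? arXiv:1910.02597.

\end{thebibliography}
\end{document}
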